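# On the Limits of Splitting Rules: The Optimal Tree-Size Exponent Is 1 − 3/d

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a decision tree can be guaranteed by a splitting rule that works from the sorted class sequences of $d\ge4$ continuous attributes. Every deterministic rule of this kind, whatever it computes or remembers, grows at least $(N/50)^{1-3/d}$ leaves on some set of $N$ points that a tree of constant size classifies perfectly. Conversely, a single rule that cuts only at boundary points grows $s^{O(1)}N^{1-3/d}$ leaves whenever an $s$-leaf tree exists. For $d\le3$, every positive exponent is attainable. Strictly concave impurity measures and their gain ratios have the worst possible exponent, 1, already in the plane. We also prove a lower bound for randomized rules that are given exact class probabilities.

## 1 Introduction

A decision tree classifies a point by a succession of tests, each comparing one attribute with a threshold. The usual way to build one from training data is top-down. The points at a node are sorted along each attribute, a *splitting rule* inspects the resulting sequences of class labels and chooses a cut, and the two children are treated in the same way until every leaf is pure.

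The standard rules divide a node $t$ into $t_L$ and $t_R$ so as to maximize the gain

$$I(t)-\frac{|t_L|}{|t|}I(t_L)-\frac{|t_R|}{|t|}I(t_R), \tag{1}$$

where the impurity $I$ is a concave function of the class proportions, such as Entropy or Gini (Breiman, Friedman, Olshen, & Stone, 1984). The gain ratio divides (1) by the binary entropy of $|t_L|/|t|$ (Quinlan, 1986).

Fayyad and Irani (1992) proved that Entropy cuts only at *boundary points*, where the class changes. Codrington and Brodley (1997) established this minima-free property for all strictly concave impurities and for the gain ratio, and Elomaa and Rousu (1999) treated multiway splits. One motive of Codrington and Brodley was to understand which rules produce small trees. They also pointed out an obstacle: a one-dimensional projection may give no indication that a cut is good. This raises a question about all splitting rules at once. *If the data have a small tree, how small a tree can the best rule guarantee from projections alone?*

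Greedy trees often do well in experiments (Murthy & Salzberg, 1995), but a parity of two among many Boolean attributes defeats them (Kearns & Mansour, 1996). Lower bounds for impurity-based rules also hold for monotone targets and under smoothing (Blanc, Lange, & Tan, 2020; Blanc, Lange, Qiao, & Tan, 2021). The work closest to ours is that of Tan, Klusowski, and Balasubramanian (2024), whose lower bounds cover a broad class of greedy rules based on marginal distributions. These bounds use a growing number of Boolean attributes. They give no growth with $N$ in fixed dimension, because $d$ Boolean attributes allow only $2^d$ leaves.

For continuous attributes, impurity-based trees can be inconsistent, whereas suitably stopped median trees are consistent (Devroye, Györfi, & Lugosi, 1996, Ch. 20; Biau & Devroye, 2013). If an $s$-leaf tree exists, cutting at medians in rotation gives $O(sN^{1-1/d})$ leaves, by the crossing bound for k-d trees (Bentley, 1975; Lee & Wong, 1977). With full access to the data, a smallest tree can be found in time $N^{O(d)}$ (Kobourov et al., 2022). We know of no earlier result that excludes a nearly optimal splitting rule in fixed dimension.

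We show that the best possible exponent of $N$ is exactly $1-3/d$ for $d\ge4$. This has three consequences.

- **Limits.** No new impurity measure, normalization, deterministic tie-breaking scheme or pruning method can beat this exponent. The obstruction is a lack of information, and it involves no complexity assumption.
- **Boundary points.** The optimal exponent is attained by a rule that cuts only at boundary points, although the classical rules with this property have exponent 1.
- **Accuracy.** The optimal rule learns noise-free trees at a polynomial rate under every distribution with continuous marginals.

The number 3 has a simple explanation. If the class at a node depends on one attribute, that attribute's sequence has few runs, and the rule can see this. If it depends on two, then most slices along one of them have few runs along the other, and the rule can find this out cheaply. With three, the slices can be made to reveal nothing.

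Sections 2 and 3 give the background and the model, Section 4 proves the main theorems, and Section 5 applies them.

## 2 Mathematical Preliminaries

We use three standard facts.

**Fact 1** *(Hölder's inequality; Hardy, Littlewood, & Pólya, 1952)* For nonnegative $a_1,\dots,a_r$ and $b_1,\dots,b_r$,

$$\prod_{l=1}^r(1+a_l+b_l)^{1/r}\ \ge\ 1+\prod_{l=1}^r a_l^{1/r}+\prod_{l=1}^r b_l^{1/r}.$$

**Fact 2** *(Volume of a subsimplex)* Let $\omega$ be uniform on the probability vectors with six entries. If $r\ge0$ has entries summing to $1-u$, with $0<u\le1$, then $\omega>r$ entrywise with probability $u^5$. Indeed, the event is a copy of the five-dimensional simplex scaled by $u$.

**Fact 3** *(Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989)* Suppose a family of binary classifiers induces at most $\Pi$ labelings on any $2N$ points. The probability that some member with error at least $\varepsilon$ agrees with $N$ independent examples is at most $2\Pi\,2^{-\varepsilon N/2}$.

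## 3 Notation

A *training set* $S$ is a finite set of labeled points in $\mathbb R^d$ in which no attribute has a repeated value. We write $\mathrm{opt}(S)$ for the least number of leaves of a tree that classifies $S$ correctly. A node is identified with the training points that reach it.

**Definition 1** The *sequence* $w_j(t)$ is the word of class labels of $t$ in increasing order of attribute $j$. The *profile* of $t$ is $(w_1(t),\dots,w_d(t))$. A *run* is a maximal stretch of equal labels, and a *boundary point* is a position between two runs. The *cut* $(i,n)$, where $0<n<|t|$, sends the first $n$ points along attribute $i$ to the left child.

The rules studied by Codrington and Brodley depend only on the profile of the node being split. We also let a rule remember the outcome of every split above that node.

**Definition 2** The *history* of the root is its profile. The history of any other node consists of its parent's history, the cut made at the parent, the profiles of both children of the parent, and an indication of which child the node is. A *projection rule* is an arbitrary function $R$ assigning a cut to the history of each impure node. The tree obtained by applying $R$ until all leaves are pure is $T_R(S)$.

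Two training sets are *equivalent* if some bijection between them preserves the labels and the order along every attribute. Started with the same history, a projection rule grows the same tree on equivalent sets.

The next definition has the form of the Occam bounds of Blumer et al. (1989).

**Definition 3** A rule for $d$ attributes *achieves exponent* $\alpha$ if there are constants $C,b$ such that $T_R(S)$ has at most $C\,\mathrm{opt}(S)^b\,|S|^\alpha$ leaves for every $S$.

A *pruning* of a tree replaces any number of subtrees by leaves. The *cost* of a tree is the minimum, over its prunings, of the number of splits plus the number of misclassified training points. A tree with pure leaves has more leaves than its cost.

## 4 Theorems and Proofs

Our main result is the following.

**Main Theorem** *For $d\ge4$, the least exponent achieved by a projection rule is $1-3/d$. For $d\le3$, every positive exponent is achieved. In both cases, the rule can be chosen to cut only at boundary points.*

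For $d=1$, cutting at every boundary point is optimal. The remaining work is divided as follows.

- Section 4.1 proves the lower bound.
- Section 4.2 constructs a rule that attains it.
- Section 4.3 gives a further lower bound for randomized rules.

### 4.1 A Lower Bound for Every Projection Rule

**Theorem 4.1** *Let $d\ge4$ and $N\ge120$, and let $R$ be a projection rule. There is a two-class training set $S$ of $N$ points with $\mathrm{opt}(S)\le125$ such that $T_R(S)$ has cost at least $(N/50)^{1-3/d}$.*

**Proof:** There are four steps.

- For each of $d$ triples of attributes, we define a small target tree and build training sets for it whose sequences all alternate (Lemmas 4.1 and 4.2).
- We run $R$ on artificial profiles that do not depend on the triple, obtaining a *reference tree*.
- For every triple, we reproduce part of this run on an actual training set (Lemma 4.3).
- For some triple, the part reproduced is large (Lemma 4.4).

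Comparing the real run with an uninformed one is also the strategy of Tan et al. (2024). Here the rule sees every label and can remove points one at a time, so we make the two runs agree exactly.

**Targets.** Let $\mathcal A$ consist of the $d$ triples $\{a,a+1,a+2\}$ of attributes, taken modulo $d$. Each attribute belongs to three of them.

Fix $A\in\mathcal A$. The thresholds $-3,-1,1,3$ divide each axis in $A$ into five open intervals, called *zones*. Three are *inner* and two are *outer*. An axis outside $A$ counts as a single zone. None of our points will lie on a threshold.

To define $f_A(x)$, consider the three coordinates $x_j$ with $j\in A$. Select those lying in inner zones, or all three if none does. Set $f_A(x)=0$ if the selected coordinates lie in the same one of the five intervals, and $f_A(x)=1$ otherwise. A tree with $5^3=125$ leaves computes $f_A$.

**Frames.** A *frame* is a training set with nonzero coordinates such that:

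- all $d$ coordinates of a class 0 point have the same sign;
- the coordinates $x_1,\dots,x_d$ of a class 1 point alternate in sign.

For a frame $F$, let $F_j^-$ and $F_j^+$ be the parts of $w_j(F)$ on the negative and positive half-axes. For a training set $K$, let $F\langle K\rangle$ be the union of $K$ with a copy of $F$, dilated until every coordinate of the copy is larger in absolute value than 3 and than every coordinate of $K$. Then

$$w_j(F\langle K\rangle)=F_j^-\,w_j(K)\,F_j^+ . \tag{2}$$

The added points are labeled correctly by $f_A$ for *every* $A$. This is because their coordinates in $A$ are all outer, and $A$ contains two consecutive integers.

A subset of a frame is a frame. If $F$ and $G$ are frames, so is $F'=F\langle G\rangle$, and $F\langle G\langle K\rangle\rangle$ is equivalent to $F'\langle K\rangle$.

**Shells.** Let $\pi$ denote one of the words $01$ and $10$, and $\bar\pi$ the other. A *shell* is a frame $G$ with two class 0 points and two class 1 points, the latter having opposite sign vectors. We are free to order the points on each half-axis, so the following shells exist.

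- In the *even shell* of type $\pi$, the class 0 points have opposite signs, and $(G_j^-,G_j^+)=(\pi,\pi)$ for all $j$.
- In the *odd shell* of type $\pi$, the class 0 points have the same sign. For all $j$, the pair $(G_j^-,G_j^+)$ is $(010,\,1)$ if $\pi=01$, and $(1,\,010)$ if $\pi=10$.

By (2), the even shell turns $\pi^{m-2}$ into $\pi^m$, and the odd shell turns $\bar\pi^{\,m-2}$ into $\pi^m$.

**Definition 4** An *$(A,\pi,m)$-block* is a training set labeled by $f_A$ whose $d$ sequences all equal $\pi^m$. It is *even* if every zone of every axis holds an even number of its points. It is a *core of parity* $e\in\{0,1\}$ if, on each axis in $A$, every inner zone holds a positive even number of points and the number in the left outer zone is congruent to $e$ modulo 2.

A core of parity 0 is an even block. The even shell of type $\pi$ turns an $(A,\pi,m-2)$-core into an $(A,\pi,m)$-core of the same parity. The odd shell of type $\pi$ turns an $(A,\bar\pi,m-2)$-core into an $(A,\pi,m)$-core of the opposite parity.

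We first show that the required blocks exist.

**Lemma 4.1** *(a) Let $m\ge3$ and $i\in A$. For either outer zone of axis $i$, there is an even $(A,\pi,m)$-block all of whose points lie in that zone.*

*(b) For $m\ge5$, there are $(A,\pi,m)$-cores of both parities.*

**Proof:** Let $m\ge3$ and write $A=\{i,j,j'\}$. Let $Z_1,\dots,Z_{m-1}$ alternate between two of the inner intervals, let $Z_m$ be the third, and put $Z_{m+1}=Z_1$. Thus $Z_r\ne Z_{r+1}$ for all $r\le m$. For each such $r$, take

- a class 0 point with $x_j,x_{j'}\in Z_r$;
- a class 1 point with $x_j\in Z_r$ and $x_{j'}\in Z_{r+1}$.

For (a), place every $x_i$ in the given outer zone. The labels agree with $f_A$. Every zone of every axis holds equally many points of the two classes, so we can order its points to read a power of $\pi$.

For (b), instead place $x_i$ in $Z_r$ for both points with index $r$. The same reasoning gives a core of parity 0 for every $m\ge3$. To obtain parity 1, enclose an $(A,\bar\pi,m-2)$-core of parity 0 in the odd shell of type $\pi$. □

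The next lemma combines two blocks without disturbing the alternation.

**Lemma 4.2** *Let $K$ be an $(A,\pi,p)$-core of parity $e$, and let $Y$ be an even $(A,\pi,q)$-block. Their coordinates can be moved within zones, preserving all orders within $K$ and within $Y$, so that $K\cup Y$ is an $(A,\pi,p+q)$-core of parity $e$.*

*Moreover, fix an attribute $i$ and a side, left or right. If $i\notin A$, or if $Y$ lies in the outer zone of axis $i$ on that side, then all of $Y$ can be placed on that side of $K$ along $i$.*

**Proof:** Treat each axis separately. Call a gap in the ordering of $K$ *even* if an even number of points of $K$ precede it. Every zone meets an even gap. The leftmost zone meets the gap before all points, and the rightmost zone meets the gap after all points. An inner zone contains a point of $K$, so it meets the gaps on both sides of that point.

Since $Y$ is even, its points in any zone read a power of $\pi$. Place them consecutively in an even gap within that zone. Inserting powers of $\pi$ at even positions of $\pi^p$ gives $\pi^{p+q}$. No point changes zone, and each zone count of $K$ increases by an even number, so the union is a core of parity $e$. For the last assertion, use the first or the last gap on axis $i$. □

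**The reference tree.** We now supply $R$ with artificial histories, extending $R$ arbitrarily if it is undefined on one of them. A *state* is a triple $(F,\pi,m)$, where $F$ is a frame and $m\ge5$. Its profile is

$$w_j=F_j^-\,\pi^m\,F_j^+\qquad(j=1,\dots,d).$$

The root has state $(F,01,\lfloor N/2\rfloor)$, where $F$ has one point if $N$ is odd and is empty otherwise. A node is *live* if it has a state with $m\ge17$. Only live nodes are split.

Suppose $R$ chooses the cut $(i,n)$ at a live node $v$ with state $(F,\pi,m)$. Put $c=n-|F_i^-|$.

**Case 1:** $c\le12$ or $c\ge2m-12$. Let $G$ consist of six nested even shells of type $\pi$, and let $F'=F\langle G\rangle$. The state $(F',\pi,m-12)$ has the same profile as $v$. In this description, one side of the cut consists only of a subset $P$ of $F'$. That child receives the profile of $P$ and no state. The other child receives the state $(F'\setminus P,\pi,m-12)$.

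**Case 2:** $13\le c\le2m-13$. If $c$ is even, let $G$ be the even shell of type $\pi$ and let $\pi'=\pi$. If $c$ is odd, let $G$ be the odd shell of type $\pi$ and let $\pi'=\bar\pi$. Define integers $p,q$ by

$$2p=c-|G_i^-|,\qquad 2q=2m-c-|G_i^+|.$$

Then $p,q\ge5$ and $p+q=m-2$. Let $F'=F\langle G\rangle$, and let $F'_L$ and $F'_R$ be its points with $x_i<0$ and $x_i>0$. The children receive the states $(F'_L,\pi',p)$ and $(F'_R,\pi',q)$.

This defines a finite tree that does not depend on any triple $A$. Set $W_A(v)=0$ if $v$ is not live. For a live node cut along attribute $i$, with children $v_L$ and $v_R$, set

$$W_A(v)=\begin{cases}1+W_A(v_L)+W_A(v_R)& i\notin A,\\[2pt] 1+\max\{W_A(v_L),W_A(v_R)\}& i\in A.\end{cases} \tag{3}$$

By induction, $W_A(v)\le m$ at a node with state $(F,\pi,m)$.

We next show that the target $f_A$ can force cost $W_A(v)$.

**Lemma 4.3** *Let $v$ have state $(F,\pi,m)$. For every $A\in\mathcal A$ and $e\in\{0,1\}$, there is an $(A,\pi,m)$-core $K$ of parity $e$ with the following property. Started on $F\langle K\rangle$ with the history of $v$, the rule $R$ grows a tree of cost at least $W_A(v)$.*

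**Proof:** We use induction on $m$. If $v$ is not live, any core from Lemma 4.1(b) will do.

Let $v$ be live. Whatever core we choose, $F\langle K\rangle$ has at least $m$ points of each class. Pruning to a single leaf therefore costs at least $m\ge W_A(v)$. It remains to consider prunings that keep the first cut.

**Case 1.** Let $K'$ be the core of parity $e$ that induction supplies for the child with a state, and take $K=G\langle K'\rangle$. The cut divides $F\langle K\rangle$ into sets equivalent to $P$ and $(F'\setminus P)\langle K'\rangle$. Both have the profiles assigned in the reference tree, so the children have their reference histories. The child without a state has $W_A=0$, and the bound follows from (3).

**Case 2.** Let $e'=e+c \bmod 2$. We choose an $(A,\pi',p)$-block $K_L$ and an $(A,\pi',q)$-block $K_R$ as follows.

- If $i\notin A$, obtain both by induction, $K_L$ with parity $e'$ and $K_R$ with parity 0.
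- If $i\in A$, obtain a core of parity $e'$ by induction for a child attaining the maximum in (3). For the other child, take an even block from Lemma 4.1(a), lying in the outer zone of axis $i$ on that child's side.

In either event, one block is a core of parity $e'$ and the other is even. Lemma 4.2 merges them into an $(A,\pi',m-2)$-core $X$ of parity $e'$, in which $K_L$ precedes $K_R$ along attribute $i$. Then $K=G\langle X\rangle$ is an $(A,\pi,m)$-core of parity $e$.

The set $F\langle K\rangle$ is equivalent to $F'\langle X\rangle$. Since $n=|F'_L|+2p$, the cut divides it into sets equivalent to $F'_L\langle K_L\rangle$ and $F'_R\langle K_R\rangle$. By (2), both have their reference profiles, and hence their reference histories. The induction hypothesis applies to both children if $i\notin A$, and to the chosen child if $i\in A$. Adding one for the first cut gives (3). □

The last step is a counting argument in the style of Loomis and Whitney (1949).

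**Lemma 4.4** *Some $A\in\mathcal A$ satisfies $W_A(\mathrm{root})\ge(N/50)^{1-3/d}$.*

**Proof:** Put

$$\Phi(v)=\prod_{A\in\mathcal A}W_A(v)^{1/(d-3)}.$$

Let $v$ be live and cut along $i$. Apply Fact 1 to the $d-3$ triples that avoid $i$. For each of the other three triples, $W_A(v)$ is at least each of $1$, $W_A(v_L)$ and $W_A(v_R)$. Multiplying these inequalities gives

$$\Phi(v)\ge1+\Phi(v_L)+\Phi(v_R).$$

It follows by induction that $\Phi(v)\ge(m-16)/18$ at every node with state $(F,\pi,m)$. This is trivial for $m\le16$. Case 1 gives at least $1+(m-28)/18$, and Case 2 gives at least $1+(m-34)/18=(m-16)/18$.

At the root, therefore, $\Phi\ge(N-33)/36\ge N/50$. Since $\Phi\le(\max_AW_A)^{d/(d-3)}$, the lemma follows. □

Apply Lemma 4.3 at the root with the triple given by Lemma 4.4. The resulting set $S=F\langle K\rangle$ has $N$ points and is labeled by $f_A$. This proves Theorem 4.1. □

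### 4.2 An Optimal Rule That Cuts Only at Boundary Points

**Theorem 4.2** *Let $d\ge2$ and $0<\alpha<1$, with $\alpha\ge1-3/d$. There is a projection rule, depending only on $d$ and $\alpha$, that cuts only at boundary points and has the following property. On every training set of $N$ points with $\mathrm{opt}(S)=s$, and with any number of classes, it grows at most*

$$C\,s^{\,3+16/\alpha^2}\,N^\alpha$$

*leaves, where $C$ depends only on $d$ and $\alpha$.*

**Proof:** The rule alternates inexpensive probes with the median cuts of a k-d tree. After describing it, we show that:

- the probes alone dispose of nodes where the class depends on at most two attributes (Lemma 4.5);
- the median cuts leave few other nodes (Lemma 4.6).

**The rule.** Put $\beta=\alpha/2$, $\delta=\alpha/4$ and $\gamma=\alpha^2/16$.

To *isolate position $p$ along attribute $i$* in a node $u$, find the run of $w_i(u)$ that contains the $p$th point. Cut at its lower end and then at its upper end, omitting any cut that would fall at an end of the sequence. These cuts are at boundary points. They produce a lower part with fewer than $p$ points, a pure leaf, and an upper part with at most $|u|-p$ points. Either part may be empty.

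The rule works in *rounds*, the first of which starts at the root. For a round that starts at an impure node $t$ with $n$ points, let

$$k=\lceil n^\gamma\rceil,\qquad p=\lceil n^{1-\delta}\rceil .$$

Initially the *remainder* is $t$.

1. **Probing.** For $i=1,\dots,d$ in turn, produce slabs along $i$ until $k$ of them have been hard or the remainder is empty.
   - If the remainder has at least $p$ points, isolate position $p$ along $i$. The lower part is a *slab*, and the upper part is the new remainder. Otherwise the whole remainder becomes a slab, and nothing remains.
   - A slab is *easy* if one of its sequences has at most $k$ runs. It is then finished by cutting at all boundary points of that sequence. Every other slab is *hard*.
2. **Halving.** If a nonempty remainder $u$ is left, isolate its middle position $\lceil|u|/2\rceil$ along attribute 1. Isolate the middle position of each resulting part along attribute 2, and continue through attribute $d$. This yields fewer than $2^d$ pure leaves, together with at most $2^d$ *cells* of at most $n/2^d$ points each.

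A new round starts at every hard slab and every impure cell. We call these nodes the *successors* of $t$. Each has fewer than $n$ points.

This is a projection rule. Every slab removed from a remainder is a sibling of the new remainder or of one of its ancestors. A node's history therefore determines $n$, the current step, and the number of hard slabs produced so far.

**Two estimates.** Probing performs at most $n/p\le n^\delta$ isolations and produces at most $n^\delta+1$ slabs. Since $k\le2n^\gamma$ and $\delta+\gamma\le\beta$, the number of leaves created within the round is at most

$$n^\delta+(n^\delta+1)k+2^{d+1}\ \le\ Dn^\beta,\qquad D=5+2^{d+1}. \tag{4}$$

There are at most $dk$ hard slabs, each with at most $n^{1-\delta}$ points. For $\theta\in\{\beta,\alpha\}$ we have $\delta\theta\ge2\gamma$, so

$$\sum_{\text{hard slabs }u}|u|^\theta\ \le\ 2d\,n^{\theta-\gamma}. \tag{5}$$

Now fix a correct tree with $s$ leaves. One of its $s-1$ tests *crosses* a node if the node has points on both sides of the test. Call a node

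- *thin* if the tests crossing it involve at most two attributes;
- *small* if it has at most $n_0=(4ds)^{1/\gamma}$ points;
- *simple* if it is thin or small.

If a round starts at a node that is not small, then $k>s$, $2dn^{-\gamma}\le1/2$, and every successor has at most $n/2$ points.

**Lemma 4.5** *If a round starts at a simple node with $n$ points, the entire subtree below that node has at most $Bn^\beta$ leaves, where $B=n_0+2D$.*

**Proof:** We use induction on $n$. A small node yields at most $n_0$ leaves. Suppose the node is thin and not small, and let $i,j$ be two distinct attributes that include those of all tests crossing it.

The slabs produced along $i$ occupy disjoint intervals of that attribute, so each test on $i$ crosses at most one of them. In a slab crossed by no such test, the class is determined by the tests on $j$. Its sequence along $j$ then has at most $s\le k$ runs, and the slab is easy.

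Hence at most $s-1<k$ slabs along $i$ are hard, and the remainder is empty by the end of the probe along $i$. No halving takes place. All successors are hard slabs, and they are thin. By (4), (5) and induction, the number of leaves is at most

$$Dn^\beta+\tfrac12Bn^\beta\le Bn^\beta. \qquad\square$$

We now bound the rounds at nodes that are not simple.

**Lemma 4.6** *Fix three tests on distinct attributes. Let $\mathcal T$ be the set of nodes that start a round, are not small, and are crossed by all three tests. Then*

$$\sum_{t\in\mathcal T}|t|^\beta\le C_2N^\alpha,$$

*where $C_2$ depends only on $\alpha$.*

**Proof:** Let $t\in\mathcal T$ have $n$ points. When a part is halved along one of the three attributes, the corresponding test crosses at most one of the two new parts. So at most $2^{d-3}$ cells of $t$ belong to $\mathcal T$. Because $\alpha\ge1-3/d$, we have $2^{d-3}(n/2^d)^\alpha\le n^\alpha$. Adding (5) gives

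$$\sum_{\substack{u\in\mathcal T\\ u\text{ a successor of }t}}|u|^\alpha\ \le\ \bigl(1+2d|t|^{-\gamma}\bigr)\,|t|^\alpha. \tag{6}$$

If $\mathcal T$ is nonempty, it forms a tree under the successor relation, with the whole training set as its root. Let $Q(t)$ be the product of $1+2d|t'|^{-\gamma}$ over the proper ancestors $t'$ of $t$ in this tree. Sizes at least double from a node to its parent in $\mathcal T$, and no node of $\mathcal T$ is small. Therefore

$$Q(t)\le C_1:=\exp\Bigl(\sum_{l\ge0}2^{-\gamma l}\Bigr).$$

By (6), the weight $|t|^\alpha/Q(t)$ of a node is at least the total weight of its successors in $\mathcal T$. Hence $\sum|t|^\alpha\le C_1N^\alpha$ over any subset of $\mathcal T$ in which no node is an ancestor of another. For each $l$, the nodes with $2^l\le|t|<2^{l+1}$ form such a subset. Thus

$$\sum_{t\in\mathcal T}|t|^\beta\le C_1N^\alpha\sum_{l\ge0}2^{-l(\alpha-\beta)}=C_2N^\alpha. \qquad\square$$

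If the root is simple, Lemma 4.5 proves the theorem. Otherwise, charge each leaf to the last round on its path that starts at a non-simple node $t$. By (4), (5) and Lemma 4.5, the charge to $t$ is at most

$$\bigl(D+\tfrac12B+2^dB\bigr)\,|t|^\beta .$$

Every such $t$ belongs to $\mathcal T$ for one of at most $s^3$ triples of tests. Lemma 4.6 now bounds the total by a constant times $s^3BN^\alpha$. Since $B$ is at most a constant times $s^{16/\alpha^2}$, this proves Theorem 4.2. □

Theorems 4.1 and 4.2 together give the Main Theorem.

### 4.3 Randomized Rules

The training set in Theorem 4.1 is tailored to the decisions of the rule. We now show that random choices do not remove the dependence on dimension, in the customary idealization where class probabilities are known exactly (Kearns & Mansour, 1996; Blanc et al., 2021).

Let $\mu$ be a distribution with a density on $\mathbb R^d$, labeled by a target tree. Nodes are now boxes. The sequence $w_j(t)$ is replaced by its continuous counterpart, the unparametrized curve

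$$\Bigl\{\bigl(\mu(t,\ \text{class }0,\ x_j\le a),\ \mu(t,\ \text{class }1,\ x_j\le a)\bigr):a\in\mathbb R\Bigr\}.$$

A cut specifies an attribute and the fraction, in $(0,1)$, of the node's mass that goes to the left. Histories are defined as before. A *randomized* rule is a random choice of such a projection rule. Its tree may be infinite, and we consider all of its finite prunings.

**Theorem 4.3** *Let $d\ge3$ and $0<\lambda<1$. For every randomized projection rule, there is a distribution labeled by an 8-leaf tree for which*

$$\mathbb E\,\inf_T\bigl(\mathrm{error}(T)+\lambda\cdot\mathrm{splits}(T)\bigr)\ \ge\ \tfrac12\,\lambda^{15/d},$$

*where $T$ ranges over the finite prunings of the tree grown by the rule.*

**Proof:** Choose a set $A$ of three attributes uniformly at random. Independently, choose a uniform probability vector $\omega$ indexed by the six *arms* $(j,\sigma)\in A\times\{-1,1\}$.

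To draw a point from $\mu$, pick an arm $(j,\sigma)$ with probability $\omega_{j\sigma}$. Take $\sigma x_j$ uniform on $[1,2]$, and take all other coordinates independently uniform on $[-1,1]$. The class is the parity of the number of positive coordinates in $A$.

It suffices to prove the bound on average over $(A,\omega)$ for each deterministic rule.

Call a node of mass $M$ *blank* if each of its curves is the segment from $(0,0)$ to $(M/2,M/2)$. Supplying the rule with blank profiles produces an infinite reference tree that does not depend on $(A,\omega)$. The mass $M(v)$ of a reference node is the product of the fractions kept along its path. Let $u_A(v)$ be the same product restricted to cuts on attributes in $A$.

Suppose the path to $v$ is cut at a node $v'$ along $j\in A$, and discards a fraction $\rho$ on side $\sigma$. We say that this cut uses the amount $\rho\,u_A(v')$ of arm $(j,\sigma)$. Let $r_{j\sigma}(v)$ be the total amount of that arm used along the path. The six totals sum to $1-u_A(v)$. Call $v$ *safe* if $r(v)<\omega$ entrywise. Ancestors of safe nodes are safe.

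**Claim 1** *A safe node occurs in the actual tree with its reference history. In particular, it is blank.*

We show by induction along the path that, in addition, the node's box contains $[-1,1]$ in each coordinate of $A$, and that its restrictions on $A$ leave mass $\omega_{j\sigma}-r_{j\sigma}$ in arm $(j,\sigma)$. A cut outside $A$ changes neither property, because the other coordinates are independent of those in $A$. A cut in $A$ leading to a safe child removes only the outer end of one arm, in exactly the amount defined above.

In both cases, in every arm that either child meets, the other two coordinates of $A$ remain independent and uniform on $[-1,1]$. Given any single coordinate, the class is therefore a fair coin. Both children are blank, which continues the induction.

**Claim 2** *A reference node $v$ is safe with probability at least $M(v)^{15/d}$.*

Given $A$, the probability is $u_A(v)^5$ by Fact 2. Each attribute lies in $A$ with probability $3/d$, so $\mathbb E\log u_A(v)=(3/d)\log M(v)$. Jensen's inequality gives the claim.

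Let the *frontier* consist of the first node on each path of the reference tree that has mass at most $\lambda$ or depth at least $1/\lambda$. The frontier is finite, and its masses sum to 1. The parent of a frontier node has mass greater than $\lambda$. Let $V$ be the set of frontier nodes whose parents are safe. By Claim 2,

$$\mathbb E\sum_{v\in V}M(v)\ge\lambda^{15/d}.$$

**Claim 3** *Every finite pruning $T$ satisfies* $\mathrm{error}(T)+\lambda\cdot\mathrm{splits}(T)\ge\frac12\sum_{v\in V}M(v)$.

This is clear if $T$ has at least $1/\lambda$ splits, so suppose it has fewer. Any $v\in V$ whose parent is split in $T$ then has depth less than $1/\lambda$, and hence mass at most $\lambda$. These nodes have total mass at most $2\lambda\cdot\mathrm{splits}(T)$.

Every other $v\in V$ lies, in the reference tree, below a safe node that is a leaf of $T$. Such a leaf is blank, so it errs on half of its mass. These remaining nodes therefore have total mass at most $2\,\mathrm{error}(T)$.

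Taking expectations in Claim 3 proves the theorem. □

## 5 Applications

We now compare the classical rules with the optimum, and derive consequences for prediction and pruning.

### 5.1 Entropy, Gini and the Gain Ratio

Concavity keeps cuts out of runs. Elomaa and Rousu (2000) observed that it also keeps them out of segments with constant class proportions. Applying that idea to alternating sequences gives one training set on which all the classical rules fail.

**Theorem 5.1** *Let $d\ge2$, and let $S$ consist of $N/4$ nested even shells of type $01$. Then $\mathrm{opt}(S)\le4$. Suppose a tree is grown to pure leaves, and each cut maximizes, along its own attribute, the gain or gain ratio of a strictly concave impurity measure. Then the tree has depth at least $N/4$, however attributes are chosen and ties are broken.*

**Proof:** The signs of $x_1$ and $x_2$ determine the class, so $\mathrm{opt}(S)\le4$.

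Consider a node containing the $r\ge1$ innermost shells. Along the chosen attribute, their points form a consecutive stretch $(01)^{2r}$. We show that an optimal cut cannot have two or more of these points on each side. One child then contains the $r-1$ innermost shells, and the theorem follows by induction.

For a vector $a$ of class counts with total $|a|$, put $\varphi(a)=|a|\,I(a/|a|)$ and $\varphi(0)=0$. Strict concavity gives $\varphi(a)+\varphi(b)\le\varphi(a+b)$, with equality only if $a$ and $b$ are linearly dependent. Let $U$ be the count vector of the node. A cut with left count vector $L$ has gain proportional to

$$g(L)=\varphi(U)-\varphi(L)-\varphi(U-L).$$

Let $h(L)=1$ for the gain, and let $h(L)$ be the binary entropy of $|L|/|U|$ for the gain ratio. In both cases $h$ is concave. Let $\rho$ be the maximum of $g/h$ over the cuts on this attribute. Removing the first point of an impure node has positive gain, so $\rho>0$. The inequality $g\le\rho h$ holds at every cut, and also at $L=0$ and $L=U$.

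Suppose an optimal cut $L$ has at least two points of the stretch on each side. Moving it by two positions gives the count vectors $L\pm\mathbf 1$, where $\mathbf 1=(1,1)$. We have

$$2g(L)\le g(L-\mathbf 1)+g(L+\mathbf 1).$$

Equality would force both $L$ and $U-L$ to be multiples of $\mathbf 1$, giving $g(L)=0$. Since $g(L)=\rho h(L)>0$, the inequality is strict. Thus

$$2\rho h(L)<g(L-\mathbf 1)+g(L+\mathbf 1)\le\rho h(L-\mathbf 1)+\rho h(L+\mathbf 1)\le2\rho h(L),$$

a contradiction. □

The theorem covers Entropy, Gini and the information gain ratio. It also covers Lubinsky's (1995) Inacc.Gini, whose strict concavity was shown by Codrington and Brodley (1997). None of these achieves an exponent below 1 in the plane, where Theorem 4.2 achieves every positive exponent.

### 5.2 Predictive Accuracy

**Corollary 5.2** *Let $d\ge4$. Draw $N\ge2$ independent points from any distribution with atomless marginals, labeled by a two-class tree with $s$ leaves. With probability at least $1-\eta$, the rule of Theorem 4.2 with $\alpha=1-3/d$ returns a tree with error*

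$$O\!\left(s^{b}\,N^{-3/d}\log N+\frac{\log(1/\eta)}{N}\right),$$

*where $b=3+16/\alpha^2$ and the implied constant depends only on $d$.*

**Proof:** Almost surely there are no repeated values. The tree then agrees with the training set and has at most $L=Cs^bN^{1-3/d}$ leaves. Counting shapes, leaf labels and tests shows that trees of this size induce at most $(8d(2N+1))^L$ labelings on $2N$ points. Apply Fact 3. □

### 5.3 Pruning and Early Stopping

Tolerating a small error $\varepsilon$ does not restore small trees. The required size is exponential in $d$, even though only three attributes are relevant.

**Corollary 5.3** *(a) Let $d\ge4$ and $(100\varepsilon)^{-d/3}\ge120$. For every projection rule, there is a training set with $\mathrm{opt}(S)\le125$ on which every pruning with training error rate at most $\varepsilon$ has at least*

$$\tfrac1{200}\,(100\varepsilon)^{-(d/3-1)}$$

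*splits.*

*(b) Let $d\ge3$ and $0<\varepsilon<1/4$. For every randomized rule in the model of Section 4.3, there is a distribution labeled by an 8-leaf tree on which any pruning method with expected error at most $\varepsilon$ keeps at least*

$$\tfrac14\,(4\varepsilon)^{-(d/15-1)}$$

*splits in expectation.*

**Proof:** For (a), take $N=\lfloor(100\varepsilon)^{-d/3}\rfloor$ in Theorem 4.1. The cost is at least $N^{1-3/d}/50$, and the number of errors is at most $\varepsilon N\le N^{1-3/d}/100$. Hence there are at least $N^{1-3/d}/100$ splits, and $N\ge\frac12(100\varepsilon)^{-d/3}$.

For (b), take $\lambda=(4\varepsilon)^{d/15}$ in Theorem 4.3. This gives $\varepsilon+\lambda\,\mathbb E[\mathrm{splits}]\ge2\varepsilon$. □

## 6 Conclusion

For $d\ge4$ continuous attributes, the best exponent that a deterministic splitting rule can guarantee from class sequences is $1-3/d$. Restricting cuts to boundary points does not change this exponent. The classical impurity-based rules fall short of it, and the reason is the same concavity that gives them the minima-free property.

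Three questions remain open. First, the lower bound covers rules that see only the current node, but our optimal rule remembers earlier splits, and we do not know whether this memory is necessary. Second, the bound for randomized rules assumes exact class probabilities, and we do not claim that its constant 15 is sharp. The optimal exponents for randomized rules on finite training sets, and for independently sampled training sets, are not determined here. Third, our lower bounds use the fact that a rule sees only the order of the attribute values. A rule that also uses their spacing might do better.
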